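# A Nearly Tight √H Barrier for Efficient Data Collection in RLHF under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), standard bounds on the squared parameter error scale as $d/(n\alpha)$, where $\alpha$ is the minimum eigenvalue of the Gram matrix of the compared trajectories. Chen et al. propose to collect the pairs that maximize $\alpha$, and leave an efficient implementation open. This paper determines, up to a factor $\sqrt{\log H}$, how well that step can be approximated in a known deterministic tabular MDP with horizon $H$ and additive rewards. Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves a ratio $o(\sqrt{H/\log H})$. This holds with one state, linear rewards, $d=\widetilde O(H)$ and quasi-polynomially many actions. The loss extends to every method of collecting data. Under the same hypothesis, each polynomial-time adaptive learner using at least $d^3$ comparisons is matched on some instances, in both parameter error and policy gap, by an unrestricted learner using a factor $\Omega(\sqrt{H/\log H})$ fewer comparisons. Conversely, a polynomial-time algorithm attains the ratio $O(\sqrt H)$ for every batch of at least $4d$ pairs.

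## 1 Introduction

RLHF fits a reward to comparisons between trajectories and then optimizes a policy for that reward. Labels are expensive, so the choice of comparisons matters.

Chen et al., in *A Tighter Bound for Reward Learning in Reinforcement Learning from Human Feedback*, derive a rule for this choice from an error bound that refines Zhu et al. (2023). For bounded linear rewards, their Theorem 1 gives $\|\hat\theta-\theta^*\|_2^2=O(d/(n\alpha))$ with constant probability. Their online algorithm accordingly selects the batch of pairs that maximizes $\alpha$ (their equation (27)). They suggest greedy selection from a candidate pool, and list the computational cost as unresolved.

Evaluating an eigenvalue takes polynomial time. The difficulty is the maximization, because an MDP has exponentially many trajectories. Let $\alpha^*$ be the best possible eigenvalue. We ask how close an efficient method can come to $\alpha^*$, and to the error $d/(n\alpha^*)$ that it promises. For known deterministic MDPs of description length $N$ with additive rewards, we prove the following.

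(1) Under the randomized ETH, every algorithm running in time $O(N^t)$ loses a factor $\Omega(\sqrt{H/(t\log H)})$ in the eigenvalue on some instances (Theorem 1).

(2) Under the same hypothesis, every learner with that running time and $n\ge d^3$ comparisons loses the same factor in squared error on some instances, and its square root in policy gap (Theorems 2 and 3). The learner may use any criterion, any estimator and full adaptivity.

(3) The ratio $O(\sqrt{H/t})$ is attainable in time $N^{O(t)}$, for both the eigenvalue and the squared error (Theorem 4). For these two quantities, the dependence on $H$ and $t$ is thus settled up to $\sqrt{\log H}$.

## 2 Related Work

**Choosing comparisons.** Das et al. (2024), Zhan et al. (2024) and Zhao & Jun (2026) use experimental design for preference learning. Efroni et al. (2021) and Schlaginhaufen et al. (2025) point out that exactly maximizing an elliptical norm over policies is intractable, and use randomized exploration instead. Intractability of one subroutine leaves open whether all efficient learners must use more labels. Theorems 2 and 3 show that they must, under the randomized ETH.

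**Maximizing the minimum eigenvalue.** For an explicit list of vectors, the fractional problem is a semidefinite program and can be rounded well (Allen-Zhu et al., 2021; Lau et al., 2024). Bansal & Xu (2026) prove strong hardness under partition constraints, where the obstacle is integrality. In our setting, features are summed along a trajectory before the outer product is taken, and the fractional problem itself is hard.

| Candidates | Achievable ratio | Hardness |
|---|---|---|
| Explicit list, batch size $\ge4d$ | $4$ (Lau et al.) | – |
| Explicit list, partition constraints | – | $2^{\mathrm{poly}(d)}$ if P ≠ NP (Bansal & Xu) |
| Trajectory pairs, batch size $\ge4d$ (this paper) | $O(\sqrt H)$ | $\Omega(\sqrt{H/\log H})$ under the randomized ETH |

Table 1: Polynomial-time approximability of the minimum eigenvalue.

**Norm maximization and proof systems.** Squared norms of sums of indicator vectors appear as collision values of projection games (Dinur & Steurer, 2014). Dinur & Manurangsi (2018) prove $k^{1-o(1)}$ hardness under ETH for general constraint problems of arity two on $k$ variables. That factor cannot carry over to squared norms, by Theorem 4. We know of no earlier hardness result with exponent $1/2$ for trajectory design.

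Our reduction borrows vector-valued encodings from Guruswami et al. (2024, 2025), certificates of vanishing on a grid from Ben-Sasson & Sudan (2008), and the agreement graph from Raz & Safra (1997). Our algorithm extends the best-response argument of Chan et al. (2016) for sparse PCA to paths, and uses a trace potential as in Lee & Sun (2015).

## 3 Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_W^2=x^\top Wx$, and $\succeq$ is the semidefinite order. We write $\log=\log_2$, $\sigma(z)=1/(1+e^{-z})$ and
$$\gamma_t(H)=\sqrt{H/(t\log H)}.$$
The positive constants $c,C$ may change between lines. They depend at most on the constant in Assumption 2.

### 3.1 Markov Decision Processes

An *instance* is a finite deterministic MDP with horizon $H$, action set $\mathcal A$, a set of initial states, and features $\phi_h(s,a)\in\mathbb Q^d$. Everything is listed explicitly, and $N$ is the bit length. For a feasible trajectory $\tau$, let $\phi(\tau)=\sum_h\phi_h(s_h,a_h)$. A pair of trajectories is represented by its element of
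$$\mathcal X=\{\phi(\tau_1)-\phi(\tau_2)\}.$$

### 3.2 Human Feedback Model

The reward is $r_\theta(\tau)=\phi(\tau)^\top\theta$. Querying $x\in\mathcal X$ returns a fresh Bernoulli label with mean $\sigma(x^\top\theta^*)$. The learning results use the following normalization.

**Assumption 1.** *$\|\theta^*\|\le1$, and $\|\phi(\tau)\|\le1/2$ for every $\tau$.*

This lies in the linear case of Chen et al., with their curvature constant $\zeta$ at least $0.19$.

## 4 Problem Formulation

For a list $\mathcal D=(x_1,\dots,x_m)$ in $\mathcal X$, with repetitions allowed, let $\Sigma_{\mathcal D}=\frac1m\sum_jx_jx_j^\top$. The input may include a rational matrix $\Sigma_0\succeq0$ from earlier data. The collection step maximizes $\lambda_{\min}(\Sigma_0+\Sigma_{\mathcal D})$. When the reward is a sum of per-step terms, even nonlinear ones, this is problem (27) of Chen et al., with $\phi_h$ the per-step gradient at the current estimate.

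Define
$$\alpha^*=\max_\mu\lambda_{\min}(\Sigma_0+\Sigma_\mu),\qquad \Sigma_\mu=\mathbb E_{x\sim\mu}[xx^\top],$$
where $\mu$ ranges over distributions on $\mathcal X$. For $m\ge4d$, the best list has value between $\alpha^*/4$ and $\alpha^*$ (Lemma 4).

A *learner* reads the instance, announces a budget $n$ determined by the instance, and makes $n$ adaptive, possibly randomized queries. It outputs an estimate $\hat\theta$. On single-state instances it also outputs a trajectory $\hat\tau$, which may be a sample from its final policy. Its policy gap is
$$G=\max_\tau r_{\theta^*}(\tau)-r_{\theta^*}(\hat\tau).$$
Each query costs at least one unit of time.

**Assumption 2** (Randomized ETH). *For some $\delta_0>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$ with error at most $1/3$.*

Call an instance *simple* if it has one state, $\Sigma_0=0$, $\alpha^*>0$, all $\|\phi(\tau)\|\le1/2$, and
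$$H/2\le d\le H\log^{61}H,\qquad \log|\mathcal A|\le\log^{61}H.$$
Planning in a simple instance is trivial: choose the best action at each step separately.

## 5 Lower Bounds for Efficient RLHF

### 5.1 The Lower Bounds for Reward Learning

**Theorem 1.** *Under Assumption 2, let $t\ge1$, and consider any randomized algorithm that runs in time $O(N^t)$ and outputs a list $\mathcal D$ of pairs. There are simple instances with arbitrarily large $H$ on which, with probability at least $1/2$,*
$$\lambda_{\min}(\Sigma_{\mathcal D})\le C\alpha^*/\gamma_t(H).$$

This covers greedy selection from any efficiently generated pool. The next theorem shows that abandoning the eigenvalue criterion does not avoid the loss.

**Theorem 2.** *Under Assumption 2, let $t\ge1$, and consider any learner with running time $O(N^t)$ and budget $n\ge d^3$. There are simple instances with arbitrarily large $H$ on which*
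$$\sup_{\|\theta^*\|\le1}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,\gamma_t(H)\,\frac d{n\alpha^*}.$$
*On these instances, a nonadaptive learner with no time limit has worst-case expected squared error at most $Cd/(n'\alpha^*)$ for every budget $n'\ge16d^2$.*

The proofs turn a graph into a simple instance. If the graph is 3-colorable, the instance has long pairs pointing in all directions. Otherwise every pair is short, and no learner can be accurate. An accurate efficient learner would therefore decide colorability, since we can simulate the annotator and measure the error. The construction is in Appendix A, and the proofs are in Appendices C.1 and C.2.

### 5.2 The Lower Bound for the Policy Gap

**Theorem 3.** *The instances in Theorem 2 can be chosen so that the efficient learner also has*
$$\sup_{\|\theta^*\|\le1}\mathbb E\,G\ge\frac d{32\sqrt n},$$
*while the unrestricted learner has $\sup_{\|\theta^*\|\le1}\mathbb E\,G\le Cd/\sqrt{\gamma_t(H)\,n'}$ for every $n'\ge16d^2$.*

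Taking $n'=\lceil Cn/\gamma_t(H)\rceil$, the unrestricted learner matches the efficient one in both measures. The proof is in Appendix C.2.

### 5.3 Insight into the Bounds

Suppose that a hidden trajectory has unit step features with pairwise inner products $1/q$. Its squared length is about $H^2/q$, whereas uncoordinated steps give about $H$. An algorithm can also guess one hidden step and align all other steps with it, which gives at least about $H^2/q^2$. The two competitors balance at $q\approx\sqrt H$, leaving a factor $\sqrt H$.

Our construction nearly realizes this balance. Each step describes a polynomial certificate on one hyperplane over $\mathbb F_q$, and two hyperplanes share a $1/q$ fraction of their points.

**Remark 1.** Each action can be spelled out as $\log|\mathcal A|$ binary choices, with the state recording the current prefix. This preserves $\mathcal X$ and multiplies the horizon by $\operatorname{polylog}H$. Theorem 1 therefore holds for two-action MDPs with quasi-polynomially many states, with the factor $\sqrt H/\operatorname{polylog}H$.

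## 6 A Nearly Matching Algorithm

### 6.1 Finding One Long Pair

View trajectories as source–sink paths in a layered multigraph, whose first edge selects the initial state. Pad with zero-feature edges so that the path length $\bar H\le2H$ is a power of two. For each ordered pair of vertices $u,w$ joined by a path, fix one such path and call its feature sum $\phi_{uw}$.

Let $I$ be a dyadic interval of steps, and let a path $P$ enter $I$ at $u$ and leave it at $w$. Define the *detour*
$$\omega_I(P)=\begin{cases}\phi_{uv}+\phi_{vw}-\phi_{uw},&|I|\ge2,\ v\text{ the vertex of }P\text{ at the midpoint of }I,\\ \phi(e)-\phi_{uw},&|I|=1,\ e\text{ the edge of }P\text{ in }I.\end{cases}$$
There are polynomially many detours, and each is the difference of two $u$–$w$ paths.

**Algorithm 1** (input: $W\succeq0$)

1. For every detour $\omega$, find $x\in\mathcal X$ maximizing $\omega^\top Wx$ by dynamic programming.
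2. For every scale $j$, find a path $P$ maximizing $\sum_{|I|=2^j}\|\omega_I(P)\|_W^2$ by dynamic programming. Going through these intervals in order, give one of the two subpaths defining $\omega_I(P)$ to $\tau_1$ and the other to $\tau_2$. Choose the assignment so that the signed detour has nonnegative $W$-inner product with the running sum.
3. Return the pair of largest $W$-norm found in steps 1 and 2.

### 6.2 Collecting a Batch

**Algorithm 2** (input: $\Sigma_0$ and $m\ge4d$)

1. Set $\beta=\lceil\log(2d)\rceil$ and $R=4\beta d^2$. Compute the spanner $y_1,\dots,y_d$ of Lemma 5.
2. Set $A_0=R\Sigma_0+\frac Rd\sum_iy_iy_i^\top$. If $A_0$ is singular, return any list.
3. For $s=1,\dots,R$, obtain $x_s$ from Algorithm 1 with $W=A_{s-1}^{-\beta-1}$, and set $A_s=A_{s-1}+x_sx_s^\top$.
4. Let $\mu$ give mass $1/(2d)$ to each $y_i$ and $1/(2R)$ to each $x_s$. Round $\mu$ to $m$ pairs by Lemma 4.

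**Theorem 4.** *For every instance, every integer $1\le t\le H$ and every $m\ge4d$, one can find in time $N^{O(t)}\operatorname{poly}(m)$ a list of $m$ pairs with*
$$\lambda_{\min}(\Sigma_0+\Sigma_{\mathcal D})\ge\frac{\alpha^*}{C\sqrt{H/t}}.$$
*If Assumption 1 holds, $\Sigma_0=0$, $\alpha^*>0$ and $n\ge16d^2$, then a nonadaptive learner running in time $N^{O(t)}\operatorname{poly}(n)$ achieves*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\sqrt{H/t}\,\frac d{n\alpha^*}.$$

Step 2 of Algorithm 1 controls the total size of the detours along any path. Step 1 controls how well each detour correlates with the optimal pair. Together they give the ratio $10\sqrt H$, which Algorithm 2 transfers to the eigenvalue. The proof is in Appendix C.3.

## 7 Conclusion

Under the randomized ETH, efficient data collection costs a factor $\widetilde\Theta(\sqrt H)$ in the worst case over known deterministic MDPs, relative to the best guarantee obtainable from the bound of Chen et al. Three questions remain.

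1). Our upper and lower bounds differ by $\sqrt{\log H}$.

2). The hard instances have size quasi-polynomial in $H$. We do not prove the same factor for instances of size polynomial in $H$.

3). We prove no general upper bound matching Theorem 3, and no algorithm for stochastic or unknown dynamics.

## A The Hard Example

**Proposition 1.** *Fix an integer $T\ge1$. Given a graph with $\nu\ge\nu_0(T)$ vertices and maximum degree at most four, a randomized algorithm builds an instance in time $2^{O(\nu/T)}$, with a universal constant in the exponent. The horizon tends to infinity with $\nu$. With probability at least $0.9$, the instance is simple and has the following properties.*

*(P1) For some integers $k,\rho$, we have $H=2k$, $d=k\rho$ and $\mathcal A=\{\pm1\}^\rho$. Every step feature has norm at most $\sqrt{2\rho}/(4d)$. The last $k$ actions, concatenated into $\hat\xi\in\{\pm1\}^d$, contribute $\hat\xi/(4d)$ to $\phi(\tau)$.*

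*(P2) If the graph is 3-colorable, then $\alpha^*\ge\Gamma/d^2$, where $\Gamma=\gamma_T(H)/700$.*

*(P3) If it is not, then $\|x\|^2\le4/d$ for all $x\in\mathcal X$.*

The rest of this appendix proves the proposition.

### A.1 Parameters

Choose a prime $p\in[\nu^{1/60}/2,\nu^{1/60}]$, and let $q$ be the largest even power of $p$ with $\log q\le p/T$. Put
$$D=56p,\qquad K=(4D+1)^{14},$$
and let $k$ be the largest perfect square not exceeding $q^2/D$. For large $\nu$, the prime $p$ is odd and
$$\log q\ge\frac p{2T},\qquad 4D<K\le\frac q2,\qquad q\le\frac{q^2}{2D}\le k\le\frac{q^2}D.\tag{1}$$

Let $V=\mathbb F_q^{14}$ and $Z=\mathbb F_p^{14}\subset V$, and let $S$ cyclically shift the coordinates.

We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $e$ on an affine space over $\mathbb F_q$ vanishes on at most an $e/q$ fraction of it. In particular, if a polynomial of degree less than $q$ vanishes on an affine subspace, its restriction is the zero polynomial. If the subspace is a hyperplane, its defining form divides the polynomial.

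### A.2 Polynomial Certificates

Orient the at most $2\nu$ edges arbitrarily. Give each vertex $u$ an independent uniform position $z(u)\in Z$. With probability $1-o(1)$:

- each position holds at most $2\nu/|Z|$ vertices;
- each ordered pair of positions holds at most $3\nu/|Z|^2$ edges.

Indeed, a vertex count has mean $\nu/|Z|$ and variance at most its mean. An edge count has mean at most $2\nu/|Z|^2$ and variance at most seven times its mean, since an edge meets at most six others. Chebyshev's inequality and a union bound give failure probability at most $15|Z|^4/\nu=15p^{56}/\nu=o(1)$. Abort if the counts fail.

Number the vertices at each position by distinct integers $1\le\ell(u)\le2\nu/|Z|$. The *shift* of an edge $(u,v)$ is $z(v)-Sz(u)\in Z$. Split the edges of each shift into at most $3\nu/|Z|^2$ groups, so that the tails in a group have distinct positions. This gives at most $3\nu/|Z|$ groups in all. Write $b_J$ for the shift of group $J$.

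The polynomial $\chi_z(x)=\prod_{j=1}^{14}(1-(x_j-z_j)^{p-1})$ is the indicator of $z$ on $Z$. Let
$$Q_1(a,b)=a^3-a,\qquad Q_2(a,b)=a^2+ab+b^2-1.$$
Both vanish exactly when $a$ and $b$ are distinct elements of $\{-1,0,1\}$.

A *certificate* is a tuple $F=((f_\ell),(g_{J,e,j}))$ of polynomials on $V$ of degree at most $D$, where $e\in\{1,2\}$ and $1\le j\le14$. It has $L\le(2+28\cdot3)\nu/|Z|=86\nu/p^{14}$ components. Its *residuals* are
$$P_{J,e}(x)=\sum_{(u,v)\in J}\chi_{z(u)}(x)\,Q_e\big(f_{\ell(u)}(x),f_{\ell(v)}(Sx+b_J)\big)-\sum_{j=1}^{14}(x_j^p-x_j)\,g_{J,e,j}(x).\tag{2}$$
They have degree at most $14p+3D\le4D$. The value $P_{J,e}(x)$ depends on $F$ only through $F(x)$ and $F(Sx+b_J)$.

**Lemma 1.** *The graph is 3-colorable if and only if some certificate has all residuals zero.*

*Proof.* Given such a certificate, color $u$ by $f_{\ell(u)}(z(u))$. For an edge $(u,v)\in J$, evaluating (2) at $z(u)$ shows that its endpoints have distinct colors in $\{-1,0,1\}$. Isolated vertices can be recolored freely.

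Given a proper coloring $\operatorname{col}$ with these colors, let $f_\ell=\sum_{u:\ell(u)=\ell}\operatorname{col}(u)\chi_{z(u)}$. The first sum in (2) then has degree at most $4\cdot14p=D$ and vanishes on $Z$. Divide it by the polynomials $x_j^p-x_j$. The remainder has individual degrees below $p$ and vanishes on $Z$, so it is zero. The quotients have degree at most $D$ and serve as the $g_{J,e,j}$. ∎

### A.3 Hyperplanes

**Lemma 2.** *In time $\operatorname{poly}(q)$ one can find $a_1,\dots,a_k\in V$ with the following properties, where $h_i=\{x:a_i\cdot x=0\}$ and $U_{i,b}=\{x\in h_i:Sx+b\in h_i\}$.*

*(i) Any four of the $a_i$ are linearly independent.*

*(ii) For each $b\in V$, a nonzero polynomial of degree at most $4D$ vanishes on $U_{i,b}$ for fewer than $K$ indices $i$.*

*Proof.* Take distinct $s_1,\dots,s_k\in\mathbb F_{q^2}$, and let $w(s)=(s^{(4D+1)^j})_{j=0}^{13}$. The equations
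$$a\cdot w(s_i)=a\cdot Sw(s_i)=0$$
impose at most four $\mathbb F_q$-linear conditions on $a\in V$, so they have at least $q^{10}$ solutions.

Choose a nonzero solution $a_i$ that is outside the span of any three or fewer earlier choices, and is not an eigenvector of $S^\top$. The spans contain at most $k^3q^3\le q^9$ vectors. An eigenvector is determined by its eigenvalue and its first coordinate, so there are at most $q^2$ of them. Exhaustive search therefore succeeds, and (i) holds.

Since $a_i$ and $S^\top a_i$ are independent, $U_{i,b}$ is a nonempty affine space. The vector $w(s_i)$ lies in the $\mathbb F_{q^2}$-span of its direction space. Suppose that $P\neq0$ has degree at most $4D$ and vanishes on $U_{i,b}$. Its restriction is the zero polynomial, so $P(x_0+\lambda w(s_i))$ is identically zero in $\lambda$ for $x_0\in U_{i,b}$.

The coefficient of $\lambda^{\deg P}$ gives $P_{\rm top}(w(s_i))=0$, where $P_{\rm top}$ is the top homogeneous part of $P$. Distinct monomials of $P_{\rm top}$ give distinct powers of $s$. Hence $P_{\rm top}(w(s))$ is a nonzero univariate polynomial of degree less than $K$, which proves (ii). ∎

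### A.4 Views and Their Vectors

A *view at $i$* is an $L$-tuple $F_i$ of polynomials of degree at most $D$ on $h_i$ such that each expression (2), computed from $F_i$, vanishes at every point of $U_{i,b_J}$. This is well defined because both $x$ and $Sx+b_J$ lie in $h_i$.

The number of tuples on $h_i$ is
$$A_*=q^{L\binom{D+13}{13}}=q^{O(\nu/p)}=2^{O(\nu/T)}.$$
Thus all views can be listed in time $2^{O(\nu/T)}$.

Let $v(F_i)$ be $q^{-13/2}$ times the indicator vector of $\{(x,F_i(x)):x\in h_i\}\subset V\times\mathbb F_q^L$. It is a nonnegative real unit vector of dimension $d_0=q^{14+L}=2^{O(\nu/T)}$.

For $i\ne j$, say that two views *agree* if they coincide on $h_i\cap h_j$. That space has $q^{12}$ points, so Schwartz–Zippel gives
$$\langle v(F_i),v(F_j)\rangle=\frac1q\ \text{ if they agree},\qquad \langle v(F_i),v(F_j)\rangle\le\frac D{q^2}\ \text{ otherwise}.\tag{3}$$

**Lemma 3.** *If the graph is 3-colorable, there are views $F_1,\dots,F_k$ with $\|\sum_iv(F_i)\|^2\ge k^2/q$. If it is not, then $\|\sum_{i\in I}v(F_i)\|^2\le4k$ for every $I\subseteq\{1,\dots,k\}$ and every choice of views.*

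*Proof.* In the first case, restrict the certificate of Lemma 1 to the hyperplanes. The restrictions are views and all agree, so the squared norm is $k+k(k-1)/q\ge k^2/q$.

In the second case, join two indices in $I$ when their views agree. We bound the number of edges in three steps.

*Step 1: nonadjacent indices have at most $D$ common neighbors.* If $i,j$ are nonadjacent, some component of $F_i-F_j$ is a nonzero polynomial of degree at most $D$ on $h_i\cap h_j$. It vanishes on $h_i\cap h_j\cap h_l$ for every common neighbor $l$. By Lemma 2(i), these are distinct hyperplanes of $h_i\cap h_j$, so they give distinct linear factors.

*Step 2: there is no clique of size $K$.* Suppose that $1,\dots,K$ form a clique. We build one certificate that restricts to all their views.

Start with $F=0$, and assume that $F$ has degree at most $D$ and restricts to $F_1,\dots,F_{j-1}$. On $h_j$, the difference $F_j-F$ vanishes on the distinct hyperplanes $h_i\cap h_j$, $i<j$. It therefore equals $E(x)\prod_{i<j}(a_i\cdot x)$, where each component of $E$ is zero or has degree at most $D-j+1$. Extend $E$ to $V$ without raising its degree, and add this product to $F$. The earlier restrictions are unchanged, and the restriction to $h_j$ becomes $F_j$.

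Each residual $P_{J,e}$ of the final certificate vanishes on $U_{i,b_J}$ for $K$ indices. It is zero by Lemma 2(ii), contradicting Lemma 1.

*Step 3: counting.* Let $X$ be a neighborhood of size $x>K$. Call a member of $X$ heavy if it has more than $(x+D)/2$ neighbors in $X$. Two heavy members have more than $D$ common neighbors, so they are adjacent by Step 1. By Step 2, fewer than $K$ members are heavy.

Each other member has at least $(x-D-2)/2\ge(x-K)/2$ non-neighbors among the remaining members of $X$. So $X$ contains at least $(x-K)^2/2$ ordered nonadjacent pairs. Each such pair lies in at most $D$ neighborhoods, and hence
$$\sum_{i\in I}(\deg i-K)_+^2\le2Dk^2.$$
By Cauchy–Schwarz and (1), $\sum_i\deg i\le kK+k\sqrt{2Dk}\le2kq$. Now (3) gives
$$\Big\|\sum_{i\in I}v(F_i)\Big\|^2\le k+\frac{2kq}q+\frac{k^2D}{q^2}\le4k.\qquad∎$$

### A.5 The MDP

Put $\rho=C_1\lceil\nu/T\rceil$, $d=k\rho$ and $M=d^3$. For a large universal integer $C_1$ and large $\nu$, we have $\ln(1+MA_*)\le\rho/14$. Draw independent uniform sign matrices $\Pi_1,\dots,\Pi_M\in\{\pm1\}^{d\times d_0}$, as in Achlioptas (2003).

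The MDP has one state, horizon $H=2k$ and action set $\{\pm1\}^\rho$.

- At step $i\le k$, assign one action to each pair $(j,F_i)$ with $j\le M$ and $F_i$ a view at $i$. Its feature is $\Pi_jv(F_i)/(4d\sqrt k)$. The remaining actions, of which there is at least one, have feature zero.
- At step $k+i$, action $a$ has feature $a/(4d)$ in the $i$-th block of $\rho$ coordinates, and zero elsewhere.

The features are rational because $q$ and $k$ are squares, and the construction takes time $2^{O(\nu/T)}$. By (1), $\log H\ge\nu^{1/60}/(4T)$, so $H\to\infty$ and $\rho\le\log^{61}H$ for large $\nu$. The last $k$ steps alone ensure $\alpha^*>0$.

*Upper bounds on norms.* Let $\Pi=[\Pi_1\cdots\Pi_M]$. The first $k$ steps of a trajectory contribute $\Pi u/(4d\sqrt k)$, where $u=\sum_{i\in I}e_{j_i}\otimes v(F_i)$. There are at most $(1+MA_*)^k\le e^{d/14}$ such vectors $u$.

A Rademacher sum $Y$ of variance one satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2$. For fixed $u$, therefore,
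$$\mathbb P(\|\Pi u\|^2>2d\|u\|^2)\le(\sqrt2e^{-1/2})^d\le e^{-d/7}.$$
With probability $1-o(1)$, all these vectors satisfy $\|\Pi u\|^2\le2d\|u\|^2$. We use this three times.

- A single nonzero step has $\|u\|=1$, which gives (P1).
- Always $\|u\|\le k$, so $\|\phi(\tau)\|\le\sqrt2/(4\sqrt\rho)+1/(4\sqrt d)\le1/2$. Thus the instance is simple.
- If the graph is not colorable, nonnegativity and Lemma 3 give $\|u\|^2\le\|\sum_{i\in I}v(F_i)\|^2\le4k$. Then $\|\phi(\tau)\|\le(2\sqrt2+1)/(4\sqrt d)\le1/\sqrt d$, which gives (P3).

*The lower bound on $\alpha^*$.* If the graph is colorable, let $w=\sum_iv(F_i)$ be the long sum from Lemma 3. Compare the trajectory that plays $(j,F_1),\dots,(j,F_k)$ with one that plays zero features at these steps and the same last $k$ actions. The difference is $x_j=\Pi_jw/(4d\sqrt k)$.

The vectors $Y_j=\Pi_jw/\|w\|$ are independent and have covariance $I_d$, and $\mathbb E\|Y_j\|^4\le3d^2$. Hence
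$$\mathbb E\Big\|\frac1M\sum_jY_jY_j^\top-I_d\Big\|_F^2\le\frac{3d^2}M=\frac3d.$$
With probability $1-o(1)$, this average is at least $I_d/2$, and then
$$\alpha^*\ge\frac{\|w\|^2}{32d^2k}\ge\frac k{32qd^2}.$$
By (1), $k/q\ge\sqrt{k/(2D)}$ and $D\le112T\log H$. So $k/(32q)\ge\gamma_T(H)/(32\sqrt{448})\ge\Gamma$. This proves (P2) and Proposition 1. ∎

## B Auxiliary Lemmas

The first three lemmas are known.

**Lemma 4** (Lau et al., 2024, Theorem 1.1 and equation (3.1)). *Given a distribution $\mu$ on an explicit list in $\mathbb R^d$ and $m\ge d$, one can select in polynomial time $m$ vectors from the list, with repetition, such that*
$$\Sigma_{\mathcal D}\succeq\big(1-\sqrt{(d-1)/m}\big)^2\,\Sigma_\mu.$$
*In particular, $\Sigma_{\mathcal D}\succeq\Sigma_\mu/4$ for $m\ge4d$.*

This is their rounding theorem, applied after whitening on the range of $\Sigma_\mu$.

**Lemma 5** (Awerbuch & Kleinberg, 2008). *With polynomially many linear optimizations over $\mathcal X$, one can find $y_1,\dots,y_d\in\mathcal X$ such that every $x\in\mathcal X$ is a linear combination of them with coefficients in $[-2,2]$.*

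If $\mathcal X$ does not span $\mathbb R^d$, work in its span and pad with $0\in\mathcal X$. Linear optimization over $\mathcal X$ consists of one longest-path and one shortest-path computation.

**Lemma 6** (Impagliazzo et al., 2001, with the linear-size reductions of Garey et al., 1976). *Under Assumption 2, there is $\delta>0$ such that no randomized algorithm decides 3-colorability of $\nu$-vertex graphs of maximum degree at most four in time $O(2^{\delta\nu})$ with error at most $1/3$.*

**Lemma 7.** *Under Assumption 1, suppose that $4d$ given pairs have Gram matrix $\Sigma\succeq\alpha I_d$ with $\alpha>0$, and that $n\ge16d^2$. A polynomial-time estimator using at most $n$ labels on these pairs has an error $\Delta=\hat\theta-\theta^*$ satisfying*
$$\mathbb E\|\Delta\|^2\le\frac{Cd}{n\alpha},\qquad\mathbb E\max_{u\in U}|u^\top\Delta|\le C\sqrt{\frac{\log(2|U|)}{n\alpha}}$$
*for every fixed finite subset $U$ of the unit ball.*

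*Proof.* Query each pair $x_j$ exactly $s=\lfloor n/(4d)\rfloor$ times, and let $\bar y_j$ be its mean label. Note that $s\ge4d$ and $4ds\ge n/2$. Let $\psi$ equal $\sigma^{-1}$ on $[1/4,3/4]$, continued along its tangents outside that interval. Both $\psi$ and $\psi'$ are Lipschitz. Set
$$\hat\theta=\Sigma^{-1}\frac1{4d}\sum_jx_j\psi(\bar y_j).$$

Since $|x_j^\top\theta^*|\le1$, we have $\psi(\mathbb E\bar y_j)=x_j^\top\theta^*$. The errors $\varepsilon_j=\psi(\bar y_j)-x_j^\top\theta^*$ are independent. Taylor's formula gives $|\mathbb E\varepsilon_j|\le C/s$. By bounded differences, $\varepsilon_j-\mathbb E\varepsilon_j$ is sub-Gaussian with variance proxy $C/s$.

For $\|u\|\le1$, write $u^\top\Delta=\sum_jw_j\varepsilon_j$ with $w_j=u^\top\Sigma^{-1}x_j/(4d)$. Then $\sum_jw_j^2\le1/(4d\alpha)$. So the mean of $u^\top\Delta$ has absolute value at most $C/(s\sqrt\alpha)\le C/\sqrt{n\alpha}$, and its centered part has variance proxy $C/(n\alpha)$. Summing over coordinates gives the first bound, and the sub-Gaussian maximal inequality gives the second. ∎

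**Lemma 8.** *Suppose that $\|x\|^2\le4/d$ on $\mathcal X$. Let $\xi$ be uniform on $\{\pm1\}^d$, and let $\theta^*=\epsilon\xi$ with $\epsilon=d/(2\sqrt n)$. After $n$ adaptive comparisons, any guess of $\xi$ has an expected fraction of at least $1/4$ of its signs wrong.*

*Proof.* This is Assouad's argument. Let $\mathbb P_\xi$ be the law of the transcript, and let $\xi^j$ be $\xi$ with coordinate $j$ flipped. The KL divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(b)$ is at most $(a-b)^2/8$. By the chain rule,
$$\sum_{j=1}^d\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^j})\le\frac{\epsilon^2}2\,\mathbb E_\xi\sum_{i=1}^n\|x_i\|^2\le\frac{2n\epsilon^2}d=\frac d2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^j})$ over $\xi$ and $j$ is at most $1/2$. The average probability of a wrong sign is therefore at least $(1-1/2)/2$. ∎

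## C Proofs of the Theorems

For Theorems 1–3, apply Proposition 1 with $T=\lceil C_2t/\delta\rceil$, where $\delta$ comes from Lemma 6 and $C_2$ is a large universal constant. Building the instance and then computing for time $N^{O(t)}$ takes $O(2^{\delta\nu})$ in total. Also $\Gamma\ge c\gamma_t(H)$.

Call an output of the construction *good* if it is simple and satisfies (P1)–(P3). Call it *positive* if it is good and the graph is colorable. All simulations below are stopped at their time limit.

### C.1 Proof of Theorem 1

Suppose that, on every sufficiently large positive instance, the algorithm achieves $\lambda_{\min}(\Sigma_{\mathcal D})>4/d^2$ with probability greater than $1/2$. Taking traces shows that such a list contains a pair with $\|x\|^2>4/d$.

Run the algorithm four times, and declare the graph colorable if such a pair appears. On a positive instance this happens with probability at least $15/16$. By (P3), it never happens on any other good instance. The test is correct with probability at least $0.9\cdot15/16>2/3$, contradicting Lemma 6.

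Hence there are arbitrarily large positive instances on which, with probability at least $1/2$,
$$\lambda_{\min}(\Sigma_{\mathcal D})\le4/d^2\le4\alpha^*/\Gamma.\qquad∎$$

### C.2 Proofs of Theorems 2 and 3

*The efficient learner.* Use the prior of Lemma 8. It is admissible because $\|\theta^*\|^2=d^3/(4n)\le1$. The learner provides two guesses of $\xi$: the signs of $\hat\theta$, and the last $k$ actions of $\hat\tau$. Let $\eta_1$ and $\eta_2$ be their expected fractions of wrong signs.

On a good instance from a non-colorable graph, (P3) and Lemma 8 give $\eta_1,\eta_2\ge1/4$.

Suppose that $\min(\eta_1,\eta_2)\le1/8$ on every sufficiently large positive instance. We can draw $\xi$ and simulate the learner, computing each label probability to within $1/(1000n)$. This changes the law of a run by at most $1/1000$ in total variation. Since $n=O(N^t)$, a run takes time $N^{O(t)}$.

A constant number of runs estimates both $\eta_1$ and $\eta_2$ to within $1/20$, with probability at least $0.9$. Declare the graph colorable if either estimate is below $3/16$. This is correct with probability at least $0.81$, contradicting Lemma 6.

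So there are arbitrarily large positive instances with $\eta_1,\eta_2>1/8$. Each wrong sign of $\hat\theta$ costs at least $\epsilon^2$ in squared error. Under the prior, (P2) then gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{d\epsilon^2}8=\frac{d^3}{32n}\ge\frac\Gamma{32}\cdot\frac d{n\alpha^*}.$$
With one state, the policy gap is a sum of nonnegative per-step gaps. By (P1), each wrong sign of $\hat\tau$ costs $2\epsilon/(4d)$. Thus
$$\mathbb E\,G\ge\frac d8\cdot\frac\epsilon{2d}=\frac d{32\sqrt n}.$$
The suprema over $\theta^*$ are at least these averages.

*The unrestricted learner.* Round an optimal $\mu$ by Lemma 4 to obtain $4d$ pairs with Gram matrix at least $(\alpha^*/4)I_d$. Lemma 7 gives $\mathbb E\|\Delta\|^2\le Cd/(n'\alpha^*)$.

Let $\hat\tau$ maximize $r_{\hat\theta}$. Then $G\le2\sum_h\max_a|\phi_h(a)^\top\Delta|$. By Lemma 7, (P1) and (P2),
$$\mathbb E\,G\le4k\cdot\frac{\sqrt{2\rho}}{4d}\cdot C\sqrt{\frac{\rho+1}{n'\alpha^*}}\le\frac C{\sqrt{n'\alpha^*}}\le\frac{Cd}{\sqrt{\Gamma n'}}.\qquad∎$$

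### C.3 Proof of Theorem 4

It suffices to treat $t=1$. For general $t$, merge each block of $t$ steps into one step, which gives an instance of size $N^{O(t)}$ and horizon $\lceil H/t\rceil$ with the same set $\mathcal X$.

*Algorithm 1 has ratio $\kappa=10\sqrt H$ in squared norm.* Let $a$ be the $W$-norm of its output. Since $\mathcal X$ is symmetric, step 1 and Cauchy–Schwarz give
$$|\omega^\top Wx|\le a\|\omega\|_W\quad\text{for every detour }\omega\text{ and every }x\in\mathcal X.\tag{4}$$
The pair built in step 2 has squared norm at least the maximized sum, by the choice of signs. Hence $\sum_{|I|=2^j}\|\omega_I(P)\|_W^2\le a^2$ for every path $P$ and every $j$. There are $\bar H/2^j$ intervals at scale $j$, so
$$\sum_I\|\omega_I(P)\|_W\le a\sum_{j\ge0}\sqrt{\bar H/2^j}\le5a\sqrt H.\tag{5}$$

The detours telescope: $\sum_I\omega_I(P)=\phi(P)-\phi_{\rm source,sink}$. For $x=\phi(P)-\phi(P')$, inequalities (4) and (5) therefore give
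$$\|x\|_W^2=\sum_I\big(\omega_I(P)-\omega_I(P')\big)^\top Wx\le10\sqrt H\,a^2.$$

*One step of Algorithm 2.* A null vector of $A_0$ is annihilated by $\Sigma_0$ and is orthogonal to $\mathcal X$, which forces $\alpha^*=0$. So assume that $A_0\succ0$, and fix $A=A_{s-1}$.

By Lemma 5 and Cauchy–Schwarz, every $x\in\mathcal X$ satisfies $xx^\top\preceq4d\sum_iy_iy_i^\top\preceq A/\beta$. Thus $z=A^{-1/2}x$ has $\|z\|^2\le1/\beta$, and
$$(I_d+zz^\top)^{-\beta}\preceq(I_d+\beta zz^\top)^{-1}\preceq I_d-\tfrac\beta2zz^\top.$$
The Lieb–Thirring inequality states that $\operatorname{tr}[(X^{1/2}YX^{1/2})^\beta]\le\operatorname{tr}(X^\beta Y^\beta)$ for $X,Y\succeq0$ and $\beta\ge1$. Taking $X=A^{-1}$ and $Y=(I_d+zz^\top)^{-1}$ gives
$$\operatorname{tr}(A+xx^\top)^{-\beta}\le\operatorname{tr}A^{-\beta}-\tfrac\beta2\,x^\top Wx,\qquad W=A^{-\beta-1}.\tag{6}$$

Put $\Phi_s=(\operatorname{tr}A_s^{-\beta})^{-1/\beta}\le\lambda_{\min}(A_s)$. By (6), this sequence is nondecreasing. Write $\Phi=\Phi_{s-1}$ and $\Psi=\operatorname{tr}A^{-\beta}$, and suppose that $\Phi<R\alpha^*/4$.

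The power mean inequality gives $\operatorname{tr}W\ge d^{-1/\beta}\Psi/\Phi\ge\Psi/(2\Phi)$. Since $R\Sigma_0\preceq A$, we also have $\operatorname{tr}(W\Sigma_0)\le\Psi/R\le\alpha^*\Psi/(4\Phi)$. Averaging over an optimal $\mu$ yields
$$\max_{x\in\mathcal X}x^\top Wx\ge\alpha^*\operatorname{tr}W-\operatorname{tr}(W\Sigma_0)\ge\frac{\alpha^*\Psi}{4\Phi}.$$
Algorithm 1 achieves at least $1/\kappa$ of this value. By (6),
$$\Phi_s\ge\Phi\Big(1-\frac{\beta\alpha^*}{8\kappa\Phi}\Big)^{-1/\beta}\ge\Phi+\frac{\alpha^*}{8\kappa}.$$

*The output.* Either the potential reaches $R\alpha^*/4$, or it rises by at least $\alpha^*/(8\kappa)$ at all $R$ steps. In both cases $\lambda_{\min}(A_R)\ge R\alpha^*/(8\kappa)$. The distribution in step 4 satisfies $\Sigma_0+\Sigma_\mu\succeq A_R/(2R)$, so Lemma 4 gives
$$\lambda_{\min}(\Sigma_0+\Sigma_{\mathcal D})\ge\frac{\alpha^*}{64\kappa}=\frac{\alpha^*}{640\sqrt H}.$$
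The matrices $A_s$ and $W$ are rational with polynomial bit length, so the running time is polynomial. Taking $m=4d$ and applying Lemma 7 proves the bound on the squared error. ∎
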